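# Quickest Change Detection in Statistically Periodic Processes with a Limited Number of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching upper and lower bounds are obtained on the cost of limiting the number of thresholds in Bayesian change detection for independent observations with period $T$. The optimal algorithm uses $T$ thresholds, and an algorithm with only $K$ distinct thresholds can raise more false alarms at the same average delay. The ratio of the two false alarm probabilities is studied in the low false alarm limit, for a geometric change point and non-arithmetic log-likelihood ratios with finite mean. For $K\le\log T$, its supremum over all such models equals, up to absolute constant factors,
$$\frac{K}{\log T}\,T^{1/m(K-1)},$$
where $m(t)$ is the mean number of uniform random variables needed for their sum to exceed $t$. The exponents for one, two, and three thresholds are $1$, $1/e$, and $1/(e^2-e)$. For fixed $\epsilon\in(0,1]$ and large $T$, order $\epsilon^{-1/2}\log T$ thresholds are necessary and sufficient to guarantee a ratio of $1+\epsilon$. The results are then applied to robust and multislot change detection.

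## 1. Introduction

In Bayesian quickest change detection, the law of a data stream changes at a random time, and an alarm should follow soon after the change but rarely precede it. For i.i.d. data and a geometric change point, it is optimal to compare the posterior probability of a change with one threshold [3]. Traffic counts and ECG signals are better described by independent and periodically identically distributed (i.p.i.d.) processes. For these, Banerjee, Gurram, and Whipps [2] showed that the optimal algorithm has one threshold for each of the $T$ slots in a period. They also showed that a single threshold is first-order asymptotically optimal.

Oleyaeimotlagh, Banerjee, Taha, and John [1] extended this theory to unknown post-change laws. Their exactly optimal robust algorithm uses $T$ thresholds, and their asymptotically optimal multislot algorithm uses one. They point out that $T$ can exceed a million, which makes $T$ thresholds impractical.

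First-order optimality does not say what is lost by using fewer thresholds, because it is unaffected when the false alarm probability is multiplied by any function of $T$. The numerical gaps reported in [2] use penalties that vary with the slot. For the classical criterion, the arXiv version of [2] conjectures that a gap requires a high false alarm probability. State-dependent thresholds for Markov models are studied in [4, 5], and higher-order expansions for a constant threshold in [6, 7]. These works do not quantify the trade-off between the number of thresholds and performance.

In this paper, we determine this trade-off. We compare false alarm probabilities at equal delay, in the low false alarm limit, under assumptions (A1)–(A3) below.

1. *Algorithm with $K$ thresholds*: In Section 4, we show that for $K\le\log T$, suitable thresholds lose a factor of at most $O(KT^{1/m(K-1)}/\log T)$ in every model. For $K\ge\log T$, the factor is $1+O(K^{-2}\log^2T)$.
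2. *Lower bound*: In Section 5, we construct Gaussian models in which no choice of $K$ thresholds improves these orders, for $K\le T^{1/4}$ and large $T$.
3. *Robust and multislot detection*: In Section 6, we transfer the bounds to the robust algorithm of [1]. We also show that its multislot algorithm can raise about $T/(e\log T)$ times as many false alarms as a rule that is faster under every post-change law.

Several tools are borrowed. The limit theorem in Section 3 follows nonlinear renewal theory [8]. The numbers $\gamma_i$ used there are Gittins indices [9], and the use of one-sided tests to obtain $o(1)$-optimal rules goes back to Lorden [10]. The case $K=2$ of our rounding scheme and of Lemma 5.2 is the minimax regret pricing problem of Bergemann and Schlag [11], whose value is $1/e$. Lemma 4.1 is an analogue of Maz'ya's capacitary inequality [12].

## 2. Quickest Change Detection with $K$ Thresholds

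### 2.1 Model and Problem Formulation

Let $\{f_n\}$ and $\{g_n\}$ be sequences of densities with period $T\ge2$. Given the change point $\nu$, the observations are independent, with $X_n\sim f_n$ for $n<\nu$ and $X_n\sim g_n$ for $n\ge\nu$. We write $\mathsf P_\infty$ for the law with no change, $\mathsf P_1$ for the law with $\nu=1$, and $\mathsf P^\pi$ for the joint law of $\nu$ and the data. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. We make the following assumptions throughout.

- **(A1)** $\pi_n=\mathsf P(\nu=n)=\rho q^{n-1}$ for $n\ge1$, where $0<\rho<1$ and $q=1-\rho$.
- **(A2)** The densities $f_i$ and $g_i$ are equivalent, and $I=\frac1T\sum_{i=1}^TD(g_i\|f_i)$ is positive and finite.
- **(A3)** $W_T$ is non-arithmetic under $\mathsf P_1$, where
$$d=-\log q,\qquad Y_n=\log\frac{g_n(X_n)}{f_n(X_n)}+d,\qquad W_0=0,\qquad W_n-W_{n-1}=Y_n.$$

Put $\mu=I+d$ and $p_n=\mathsf P^\pi(\nu\le n\mid\mathcal F_n)$. The odds $R_n=p_n/(1-p_n)$ satisfy
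$$R_n=(R_{n-1}+\rho)e^{Y_n}=\rho e^{W_n}\sum_{j=0}^{n-1}e^{-W_j}.\tag{1}$$
On $\mathcal F_n$, the measure $\mathsf P^\pi(\,\cdot\,,\nu\le n)$ has density $q^nR_n$ with respect to $\mathsf P_\infty$, and $\mathsf P_1$ has density $q^ne^{W_n}$. Hence, for a stopping time $\tau$,
$$\begin{aligned}\mathrm{PFA}(\tau)&:=\mathsf P^\pi(\tau<\nu)=\mathsf E_\infty q^\tau=\mathsf E^\pi[R_\tau^{-1};\nu\le\tau<\infty],\\ \mathrm{ADD}(\tau)&:=\mathsf E^\pi(\tau-\nu)^+=\mathsf E_\infty\sum_{n<\tau}q^nR_n.\end{aligned}\tag{2}$$

**Definition 2.1.** A *$K$-threshold algorithm* is a rule $\inf\{n\ge1:p_n\ge A_n\}$, where $A_n\in(0,1)$ has period $T$ and takes at most $K$ distinct values.

Let $\alpha_K(D)$ be the infimum of $\mathrm{PFA}(\tau)$ over $K$-threshold algorithms with $\mathrm{ADD}(\tau)\le D$. Both the values and their assignment to slots may depend on $D$ and on the model. Let $\alpha(D)$ be the same infimum over all stopping times. We study
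$$\Gamma_K=\lim_{D\to\infty}\frac{\alpha_K(D)}{\alpha(D)},\qquad\Gamma_K^*(T)=\sup\Gamma_K,$$
where the supremum is over all models of period $T$ satisfying (A1)–(A3). The limit exists by Theorem 3.4.

### 2.2 Known Solutions for $K=T$ and $K=1$

Define the relaxed cost $C_\lambda(\tau)=\mathrm{ADD}(\tau)+\lambda\,\mathrm{PFA}(\tau)$.

**Theorem 2.2** ([2]; see [1, Section 2.2])**.** *For each $\lambda>0$, a periodic threshold rule minimizes $C_\lambda$ over all stopping times. As $\alpha\to0$, both the delay with the single threshold $1-\alpha$ and the least delay subject to $\mathrm{PFA}\le\alpha$ equal $(1+o(1))|\log\alpha|/\mu$.*

From this theorem, we use only the existence of a minimizer.

### 2.3 Worst-Case Cost of $K$ Thresholds

Let $m(t)$ be the mean number of independent uniform variables on $(0,1)$ needed for their sum to exceed $t$. Thus $m(t)=0$ for $t<0$, and
$$m(t)=1+\int_{t-1}^tm(s)\,ds,\qquad t\ge0.\tag{3}$$
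In particular, $m(0)=1$, $m(1)=e$, and $m(2)=e^2-e$. On $[0,\infty)$, the right derivative of $m$ is $\beta(t)=m(t)-m(t-1)$. It equals $e^t$ for $t<1$, and for $t\ge1$ it equals its own average over $[t-1,t]$. Therefore $1\le\beta\le e$. This and Wald's identity give $K\le m(K-1)\le2K$.

We now state the main result.

**Theorem 2.3.** *Let $L=\log T$ and $x=L/m(K-1)$.*

*(i) If $1\le K\le L$, then*
$$\frac{e^x}{161\,x}\le\Gamma_K^*(T)\le\frac{5e^x}{x}.$$

*(ii) If $K\ge L$, then $\log\Gamma_K^*(T)\le2(L/K)^2$. If also $K\le T^{1/4}$ and $T$ exceeds an absolute constant, then $\log\Gamma_K^*(T)\ge(L/K)^2/7000$.*

*(iii) As $T\to\infty$, $\Gamma_1^*(T)\sim T/(e\log T)$.*

Since $\Gamma_K^*$ is nonincreasing in $K$, the least $K$ with $\Gamma_K^*(T)\le1+\epsilon$ has order $\epsilon^{-1/2}\log T$, for fixed $\epsilon\in(0,1]$ and large $T$.

## 3. Performance of Periodic Threshold Algorithms

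### 3.1 Delay and False Alarm Asymptotics

Vectors in $\mathbb R^T$ are extended periodically, and maxima and inequalities between them are taken entrywise. For any $\lambda>0$, the $K$-threshold algorithms are the rules
$$\tau(\lambda,a)=\inf\{n\ge1:a_nR_n\ge\lambda\},\qquad a\in\mathcal A_K,$$
where $\mathcal A_K$ is the set of vectors in $(0,\infty)^T$ with at most $K$ distinct entries.

Under $\mathsf P_1$, extend $X_n$, $Y_n$, and $W_n$ to all integers $n$. Define
$$U_n(a)=\sup_{j\le n}a_je^{W_j-W_n},\qquad F(a)=\frac\rho T\sum_{n=1}^T\mathsf E_1U_n(a),\qquad H(a)=\frac1T\sum_{n=1}^T\mathsf E_1\log U_n(a).$$
These are finite because $\mathsf E_1e^{-Y_n}=q$ and $U_n\ge a_n$. We also use $F$ for vectors with zero entries.

Both functions are nondecreasing, with $F(ta)=tF(a)$ and $H(ta)=H(a)+\log t$. Moreover, $F(a\vee a')\le F(a)+F(a')$, and $H$ is convex in $(\log a_i)_i$. The recursion $U_n=a_n\vee U_{n-1}e^{-Y_n}$ gives
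$$F(a)=\frac1T\sum_{n=1}^T\mathsf E_1\big[U_n-U_{n-1}e^{-Y_n}\big]=\frac1T\sum_{n=1}^T\mathsf E_1\big(a_n-U_{n-1}e^{-Y_n}\big)^+.\tag{4}$$

**Lemma 3.1.** *As $\lambda\to\infty$, uniformly for $a,a'$ in compact subsets of $(0,\infty)^T$,*
$$\lambda\,\mathrm{PFA}(\tau(\lambda,a))\to\frac{F(a)}\mu,\qquad\mathrm{ADD}(\tau(\lambda,a))-\mathrm{ADD}(\tau(\lambda,a'))\to\frac{H(a')-H(a)}\mu.$$

*Proof.* The rules are monotone in $a$ and the limits are continuous, so pointwise convergence is enough. After rescaling, assume that all entries of $a$ and $a'$ lie in $[1,B]$.

*Step 1: the random walk.* Let $\sigma=\sigma(b,a)=\inf\{n\ge1:W_n+\log a_n\ge b\}$. We claim that, as $b\to\infty$,
$$\mathsf E_1e^{b-W_\sigma}\to F(a)/\mu,\qquad\mathsf E_1\sigma(b,a)-\mathsf E_1\sigma(b,a')\to(H(a')-H(a))/\mu.\tag{5}$$

We apply Blackwell's renewal theorem [13, Chapter XI] to the sums over whole periods. For each residue $i$ modulo $T$, the measure $\sum_{n\ge1,\,n\equiv i}\mathsf P_1(W_n-b\in\cdot\,)$ converges on bounded intervals to Lebesgue measure divided by $T\mu$. Its mass on unit intervals is uniformly bounded.

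Fix $h$, and define $U_n^h$ like $U_n$ but with $n-h\le j\le n$. For $n>h$, let $E_n=\{W_n+\log U_n^h\ge b\}$. The pair $(W_n-W_{n-h},U_n^h)$ is independent of $W_{n-h}$, and its law is periodic in $n$. Conditioning on this pair and using dominated convergence, we get
$$\rho\sum_{n>h}\mathsf E_1[e^{b-W_n};E_n]\to\frac\rho{T\mu}\sum_{i=1}^T\mathsf E_1U_i^h,\qquad\sum_{n>h}\mathsf P_1(E_n,W_n<b)\to\frac1{T\mu}\sum_{i=1}^T\mathsf E_1\log U_i^h.\tag{6}$$

Note that $\{\sigma\le n\le\sigma+h\}\subset E_n\subset\{\sigma\le n\}$. Also, $e^{b-W_\sigma}\le B$ and $\mathsf P_1(\sigma\le h)\to0$. The first sum in (6) equals $e^b\rho\sum_{n>h}q^n\mathsf P_\infty(E_n)$. It therefore lies between $(1-q^{h+1})\mathsf E_1[e^{b-W_\sigma};\sigma>h]$ and $\mathsf E_1e^{b-W_\sigma}$. Letting $h\to\infty$ proves the first limit in (5).

Since $a\ge1$, we have, for $b>0$,
$$\sigma=\#\{n\ge0:W_n<b\}-\#\{n\ge\sigma:W_n<b\}.$$
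The first count has finite mean and does not depend on $a$. By Markov's inequality, $\mathsf P_1(W_{\sigma+j}<b)\le Bq^j$. So the mean of the second count differs from the second sum in (6) by at most $h\mathsf P_1(\sigma\le h)+Bq^h/\rho$. Letting $b\to\infty$ and then $h\to\infty$ proves the second limit.

*Step 2: the Shiryaev statistic.* By (1), $R_ne^{-W_n}$ increases to a finite limit $\mathsf P^\pi$-a.s. Given $\epsilon>0$, we can thus choose a multiple $N$ of $T$ such that, with probability at least $1-\epsilon$,
$$\nu\le N\quad\text{and}\quad\tilde R_n:=R_Ne^{W_n-W_N}\le R_n\le e^\epsilon\tilde R_n\quad\text{for all }n\ge N.\tag{7}$$
Let $\tilde\tau(\lambda,a)=\inf\{n>N:a_n\tilde R_n\ge\lambda\}$. Given $\mathcal F_N$ and $\nu\le N$, Step 1 applies to $\tilde\tau-N$ with $b=\log(\lambda/R_N)$.

If (7) holds and $\tau(\lambda,a)>N$, then
$$\tilde\tau(\lambda,e^\epsilon a)\le\tau(\lambda,a)\le\tilde\tau(\lambda,a).$$
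The two outer times are integers, and the conditional mean of their difference tends to $\epsilon/\mu$. Hence, outside an event of probability $O(\epsilon)+o(1)$, (7) holds and $\tau=\tilde\tau$ for both $a$ and $a'$. The variables $\lambda/R_\tau$ and $\lambda/\tilde R_{\tilde\tau}$ are at most $B$. So (2) and (5) give the false alarm limit.

The delay limit follows in the same way if the differences are uniformly integrable in $\lambda$ and $N$. Markov's inequality gives
$$\mathsf P^\pi\big(|\tilde\tau(\lambda,a)-\tilde\tau(\lambda,a')|>j,\ \nu\le N\big)\le Bq^j.$$
Let $\tau_-$ and $\tau_+$ be the smaller and larger of $\tau(\lambda,a)$ and $\tau(\lambda,a')$. The mean number of times $n\ge\nu$ with $\tau_-+j\le n<\tau_+$ is
$$\mathsf E_\infty\sum_{\tau_-+j\le n<\tau_+}q^nR_n\le\frac{\lambda q^j}\rho\mathrm{PFA}(\tau_-)\le\frac{Bq^j}\rho.$$
These two bounds give uniform integrability. ∎

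### 3.2 Asymptotically Optimal Thresholds

For each slot $i$, define
$$\gamma_i=\inf_\sigma\frac{\mathsf E_1\sigma}{1-\mathsf E_\infty q^\sigma},\qquad\gamma_*=\min_i\gamma_i,$$
where $\sigma\ge1$ ranges over bounded stopping times of the sequence $X_{i+1},X_{i+2},\dots$.

**Lemma 3.2.**

*(a) $1\le\gamma_*\le\gamma_i\le T\gamma_*$ for every $i$.*

*(b) If $\tau'\le\tau$ are stopping times and $\gamma_{\tau'}R_{\tau'}\ge\lambda$ on $\{\tau'<\tau\}$, then $C_\lambda(\tau')\le C_\lambda(\tau)$.*

*(c) $\min_\tau C_\lambda(\tau)=C_\lambda(\tau(\lambda,\gamma))+o(1)$ as $\lambda\to\infty$.*

*Proof.* (a) Clearly $\gamma_i\ge1$. If $\sigma$ is allowed for slot $i+j$, where $0\le j<T$, then $j+\sigma$ is allowed for slot $i$. This replacement multiplies the numerator by at most $T$ and does not decrease the denominator.

(b) By (2), continuing for $\sigma$ steps instead of stopping at time $n$ changes the conditional cost by $q^n$ times
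$$\mathsf E_\infty\Big[\sum_{j<\sigma}q^jR_{n+j}\,\Big|\,\mathcal F_n\Big]-\lambda(1-\mathsf E_\infty q^\sigma).\tag{8}$$
By (1), $R_{n+j}$ equals $R_ne^{W_{n+j}-W_n}$ plus a nonnegative term whose conditional $\mathsf P_\infty$-mean is at most $q^{-j}$. So the first term in (8) lies between $R_n\mathsf E_1\sigma$ and $R_n\mathsf E_1\sigma+\|\sigma\|_\infty$. The inequality $\mathsf E_1\sigma\ge\gamma_n(1-\mathsf E_\infty q^\sigma)$ extends to unbounded $\sigma$ by truncation. Thus (8) is nonnegative when $\gamma_nR_n\ge\lambda$.

(c) Let $\tau^*$ be a minimizer. By (b), we may assume that $\tau^*\le\tau(\lambda,\gamma)$. Fix $\epsilon>0$, and choose for each slot a bounded $\sigma_i$ whose ratio is at most $e^{\epsilon/2}\gamma_i$. If $e^\epsilon\gamma_nR_n<\lambda$, then (8) with $\sigma=\sigma_n$ is at most $\|\sigma_n\|_\infty-\lambda\rho(1-e^{-\epsilon/2})$. This is negative for large $\lambda$, and then $\tau^*\ge\tau(\lambda,e^\epsilon\gamma)$ a.s. By Lemma 3.1,
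$$C_\lambda(\tau^*)\ge\mathrm{ADD}(\tau(\lambda,e^\epsilon\gamma))+\lambda\,\mathrm{PFA}(\tau(\lambda,\gamma))=C_\lambda(\tau(\lambda,\gamma))-\epsilon/\mu+o(1).$$
Now let $\epsilon\to0$. ∎

Define $J(a)=F(a)-H(a)$, and note that $\min_{t>0}J(ta)=1+\log F(a)-H(a)$.

**Lemma 3.3.** *The vector $\gamma$ minimizes $J$, and $F(\gamma)=1$. If $z>0$ and $a\le a'\le a\vee z\gamma$, then*
$$F(a')-F(a)\le z\,\big(H(a')-H(a)\big).\tag{9}$$

*Proof.* Minimality follows from Lemmas 3.1 and 3.2(c). Since $J(t\gamma)$ is minimized at $t=1$, we have $F(\gamma)=1$. If $\tau(\lambda,a')=n<\tau(\lambda,a)$, then $a'_n>a_n$. So $a_n'\le z\gamma_n$, and $\gamma_nR_n\ge\lambda/z$. Apply Lemma 3.2(b) with penalty $\lambda/z$, and let $\lambda\to\infty$. ∎

### 3.3 Solution to the Constrained Problem

**Theorem 3.4.** *The limit $\Gamma_K$ exists, and*
$$\log\Gamma_K=\inf_{a\in\mathcal A_K}J(a)-J(\gamma)=\inf_{a\in\mathcal A_K}\big[\log F(a)-H(a)+H(\gamma)\big].\tag{10}$$

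*Proof.* The two expressions agree by scaling; call their value $c$. Let $D^*(\lambda)=\mathrm{ADD}(\tau(\lambda,\gamma))$. This function is nondecreasing, and $D^*(t\lambda)-D^*(\lambda)\to(\log t)/\mu$. So, as $D\to\infty$, we can choose $\lambda\to\infty$ with $D^*(\lambda)=D+o(1)$.

Scale any $a$ so that $H(a)=H(\gamma)+\epsilon$. Then $\tau(\lambda,a)$ eventually has delay at most $D$, and $\mu\lambda\,\mathrm{PFA}\to F(a)$. It follows that
$$\limsup\mu\lambda\alpha_K(D)\le e^c,\qquad\limsup\mu\lambda\alpha(D)\le1.$$
Lemma 3.2(c) gives $C_\lambda(\tau)\ge D+1/\mu-o(1)$ uniformly in $\tau$. Hence $\mu\lambda\alpha(D)\to1$.

Now put $\lambda'=\lambda e^{-c}$ and $B=T(1+\mu)/\rho$. Write a $K$-threshold algorithm with delay at most $D$ as $\tau=\tau(\lambda',a)$, and let $\tau'=\tau(\lambda',a\vee1)$. If $\max_ia_i\le B$, then Lemma 3.2(b) and the uniformity in Lemma 3.1 give
$$D+\lambda'\mathrm{PFA}(\tau)\ge C_{\lambda'}(\tau')\ge D^*(\lambda')+\frac{1+c}\mu-o(1)=D+\frac1\mu-o(1).$$
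If some $a_i>B$, compare $a\vee1$ with the vector equal to $B$ in slot $i$ and $1$ elsewhere. Since $\mathrm{PFA}(\tau(\lambda',\mathbf 1))\le1/\lambda'$,
$$\lambda'\mathrm{PFA}(\tau)+1\ge\lambda'\mathrm{PFA}(\tau')\ge\frac{\rho B}{T\mu}-o(1).$$
In both cases $\mu\lambda\,\mathrm{PFA}(\tau)\ge e^c-o(1)$, uniformly in $\tau$. ∎

## 4. Algorithm with $K$ Thresholds

We round $\gamma$ down to a random grid of $K$ points. The following lemma shows that rounding down saves false alarms, which accounts for the factor $1/x$ in Theorem 2.3(i).

The proof uses two classical facts. Harris's inequality [14] states that a nondecreasing and a nonincreasing square-integrable function of independent real random variables have nonpositive covariance. Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.

**Lemma 4.1.** *Let $\gamma^{[t]}$ be the vector with entries $t\,1\{\gamma_i\ge t\}$. Then*
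$$\int_0^\infty F(\gamma^{[t]})\,\frac{dt}t\le3.$$

*Proof.* Consider triples consisting of $n\in\{1,\dots,T\}$, a two-sided observation sequence, and $s>0$. Let $\mathsf N$ be the measure that gives weight $\rho/T$ to each $n$, law $\mathsf P_1$ to the sequence, and density $s^{-2}$ to $s$. Define a path by $z_j=se^{W_j-W_n}$ for $j\le n$ and $z_j=0$ for $j>n$. Integrating over $s$ shows that, for $a\ge0$,
$$\mathsf N(a_jz_j\ge1\text{ for some }j)=F(a).$$

Since $z_j\to0$ as $j\to-\infty$, the set $\{j:\gamma_jz_j\ge1\}$ is finite. If it is nonempty, its *leader* is the earliest of its elements with the largest $\gamma_j$. If $\gamma^{[t]}_jz_j\ge1$ for some $j$, then there is a leader $i$, and $1/\sup_jz_j\le t\le\gamma_i$. The integral in the lemma is therefore at most the $\mathsf N$-integral, over paths with a leader $i$, of
$$Z_i=\log\big(\gamma_i\sup_jz_j\big).$$

We now view the path from its leader. By periodicity, the sum over pairs $i\le n$ with $1\le n\le T$ equals the sum over pairs $i\le n$ with $1\le i\le T$. Substitute $v=\gamma_iz_i$, so that
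$$\frac{ds}{s^2}=\gamma_ie^{W_i-W_n}\frac{dv}{v^2}=\gamma_i\,q^{n-i}\prod_{i<j\le n}\frac{f_j(X_j)}{g_j(X_j)}\,\frac{dv}{v^2}.$$
Summing over $n\ge i$ and restricting to $v\ge1$ gives $\gamma_i/T$ times a probability law $\mathsf Q_i$. Under $\mathsf Q_i$, the path is built from independent variables as follows:

- $z_i=v/\gamma_i$, where $v$ has density $v^{-2}$ on $[1,\infty)$;
- $z_{j-1}=z_je^{-Y_j}$ for $j\le i$, where $X_j\sim g_j$;
- $z_j=z_{j-1}\zeta_je^{Y_j}$ for $j>i$, where $X_j\sim f_j$ and $\zeta_j$ is Bernoulli with mean $q$.

The backward multipliers have mean $q$, and the forward multipliers have mean $1$. By Ville's inequality, the logarithm of the largest partial product in each direction has mean at most $1$. Since $\log v$ has mean $1$, we get $\mathsf E_{\mathsf Q_i}Z_i\le3$.

The event $E_i$ that $i$ is the leader is nonincreasing in $v$ and in the multipliers, while $Z_i$ is nondecreasing in them. Harris's inequality gives
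$$\int_0^\infty F(\gamma^{[t]})\frac{dt}t\le\frac1T\sum_{i=1}^T\gamma_i\mathsf E_{\mathsf Q_i}[Z_i;E_i]\le\frac3T\sum_{i=1}^T\gamma_i\mathsf Q_i(E_i)=3F(\gamma)=3.\qquad∎$$

*Proof of the upper bounds in Theorem 2.3.* Let $s$ be uniform on $(0,1)$, and write $\mathsf E_s$ for the average over $s$. Define the grid
$$t_j=\gamma_*\exp\{x\,m(j-1+s)\},\qquad j=0,\dots,K-1,$$
so that $t_0=\gamma_*$. Let $a_i$ be the largest grid point not exceeding $\gamma_i$. Then $a\in\mathcal A_K$. Put $y=F(\gamma_*\mathbf 1)\in(0,1]$.

*False alarms.* The vector $a$ is the maximum of $\gamma_*\mathbf 1$ and the vectors $\gamma^{[t_j]}$, $j\ge1$. For $j\ge1$, the variables $\log t_j$ have disjoint ranges, and their densities are at most $1/x$ because $\beta\ge1$. By Lemma 4.1,
$$\mathsf E_sF(a)\le y+3/x.\tag{11}$$

*Delay.* Let $\gamma'=\gamma\vee e^x\gamma_*$. By Lemma 3.2(a), $\gamma'_i=\gamma_*e^{xm(r_i)}$ for some $r_i\in[0,K-1]$. The numbers $\gamma_i$ and $\gamma_i'$ round down to the same grid point. So $\log(a_i/\gamma_*)$ is distributed as $x\,m(r_i-s)$, and (3) gives $\mathsf E_s\log a_i=\log\gamma_i'-x$. By convexity,
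$$\mathsf E_sH(a)\ge H(\gamma')-x.\tag{12}$$

Next, we show that
$$H(\gamma')-H(\gamma)\ge y(x+\log y).\tag{13}$$
This is clear if $ye^x\le1$, so assume otherwise. Let $\psi(t)=F(\gamma\vee t\gamma_*)$. Then $\psi(1)=1$ and $\psi(t)\ge\max(1,yt)$. For $1\le t<t'$, inequality (9) applies to $\gamma\vee t\gamma_*$ and $\gamma\vee t'\gamma_*$ with $z=t'$. Summing over finer and finer partitions of $[1,e^x]$ gives
$$H(\gamma')-H(\gamma)\ge\int_1^{e^x}\frac{d\psi(t)}t=\frac{\psi(e^x)}{e^x}-1+\int_1^{e^x}\frac{\psi(t)}{t^2}dt\ge y-1+(1-y)+y\log(ye^x).$$
This proves (13).

Combining (10)–(13) with Jensen's inequality, we obtain
$$\Gamma_K\le\Big(y+\frac3x\Big)e^{x-xy}y^{-y}=\frac{e^x}x\,(xy+3)e^{-xy}\,y^{-y}\le3e^{1/e}\,\frac{e^x}x.$$
This proves the upper bound in (i).

For $K=1$, the term $3/x$ is absent from (11), so $\Gamma_1\le Tye^{-yL}y^{-y}$. If $y\le L^{-1/2}$, this is at most $(1+o(1))T/(eL)$. Otherwise it is at most $2Te^{-\sqrt L}$. This proves the upper bound in (iii).

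For (ii), let $\delta=L/K$, and round $\gamma$ up to the grid $\gamma_*e^{j\delta}$, $1\le j\le K$. The resulting vector satisfies $\gamma\le a\le e^\delta\gamma$. By (9) and (10),
$$\log\Gamma_K\le J(a)-J(\gamma)\le(1-e^{-\delta})(F(a)-1)\le(1-e^{-\delta})(e^\delta-1).\tag{14}$$
This is at most $2\delta^2$ for $\delta\le1$. ∎

## 5. Lower Bound on the Probability of False Alarm

### 5.1 A Gaussian Multislot Model

Fix $\theta>0$ and a nonempty set of slots $S$. Let $f_i=\mathcal N(0,1)$ for all $i$. Let $g_i=\mathcal N(\theta,1)$ for $i\in S$, and $g_i=f_i$ otherwise. This model satisfies (A2) and (A3).

The slots of $S$ divide the period cyclically into *blocks*. Each block starts at a slot of $S$ and ends just before the next one. Any positive integers $\ell_1,\ell_2,\dots$ with sum $T$ can occur as the block lengths. Let $\ell$ be the length of the block containing a uniformly chosen slot, so that block $j$ has weight $w_j=\ell_j/T$. Define
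$$\varphi(s)=e^s-1-s,\qquad\Delta_K=\inf_{Q\subset\mathbb R,\ 1\le|Q|\le K}\mathsf E\min_{b\in Q}\varphi(b-\log\ell).$$

For $n\in S$, let $\xi_n=\sup_{j<n}e^{W_j-W_n}$. Slots outside $S$ contribute factors $q<1$ to these products. So, under $\mathsf P_1$, $\xi_n$ is stochastically smaller than $\xi=\sup_{r\ge1}e^{-(G_1+\dots+G_r)}$, where the $G_i$ are i.i.d. $\mathcal N(\theta^2/2,\theta^2)$. Moreover,
$$\mathsf E\sqrt\xi\le\sum_{r\ge1}e^{-r\theta^2/8}=\frac1{e^{\theta^2/8}-1}=:\eta.\tag{15}$$

**Lemma 5.1.** *If $2\eta T<1$, then $\log\Gamma_K\ge\Delta_K+\log(1-2\eta T)-\rho T$.*

*Proof.* First let $a^\circ$ equal $\ell_j$ on block $j$. In (4), the first slot of the block contributes at most $\ell_j$, and each other slot contributes at most $\rho\ell_j$. Also $U_n\ge a_n^\circ$. Hence
$$J(\gamma)\le J(a^\circ)\le1+\rho T-\sum_jw_j\log\ell_j.\tag{16}$$

Now let $a\in\mathcal A_K$. By (9) with $z=1$, we have $J(a\vee1)\le J(a)$, so we may assume $a\ge1$. Let $\bar a_j$ be the maximum of $a$ on block $j$, let $n_j$ be the first slot of that block, and let $\bar a=\max_j\bar a_j$. On block $j$ we have $U_n\le\bar a_j\vee\bar a\xi_{n_j}$. Since $\log^+t\le\sqrt t$, (15) gives
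$$H(a)\le\sum_jw_j\log\bar a_j+\eta\bar a.$$

The terms $U_n-U_{n-1}e^{-Y_n}$ in (4) are nonnegative. Sum them from $n_j$ to a slot where $\bar a_j$ is attained. Since $e^{-Y_n}=q$ outside $S$, the sum is at least $(\bar a_j-\bar a\xi_{n_j})^+\ge\bar a_j-\bar a\sqrt{\xi_{n_j}}$. Therefore
$$F(a)\ge\frac1T\sum_j\bar a_j-\eta\bar a.$$
Use $\bar a\le\sum_j\bar a_j$, and set $b_j=\log[(1-2\eta T)\bar a_j]$. Then
$$J(a)\ge\sum_jw_j\big[\varphi(b_j-\log\ell_j)+1-\log\ell_j\big]+\log(1-2\eta T).$$
The $b_j$ take at most $K$ values. Subtract (16) and apply (10). ∎

Letting $\theta\to\infty$ and $\rho\to0$ gives
$$\log\Gamma_K^*(T)\ge\Delta_K\quad\text{for every choice of block lengths.}\tag{17}$$
Already for $\theta^2=24\log T$ and $\rho=T^{-3}$, the error in Lemma 5.1 is $O(T^{-2})$.

### 5.2 Least Favorable Block Lengths

For a finite set $Q$, let $\lfloor v\rfloor_Q$ be its largest element not exceeding $v$, or $-\infty$ if there is none.

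**Lemma 5.2.** *There is a random variable $V\in[1,m(K-1)]$ such that, whenever $0\in Q$ and $|Q|\le K$,*
$$\mathsf E\min\{e,\,V-\lfloor V\rfloor_Q\}\ge1.$$

*Proof.* Let $k=K-1$. For $k=0$, take $V=1$. For $k\ge1$, we use a duality argument of the kind familiar from facility location. Let $\omega$ be the measure on $[0,k]$ with density $\beta(k-r)$ and a unit atom at $k$. Thus $\omega([s,k])=m(k-s)$. Let $V=m(r)$, where $r$ has law $\omega/m(k)$.

Since $\beta\le e$, considering the term $b=\lfloor V\rfloor_Q$ shows that
$$\min\{e,V-\lfloor V\rfloor_Q\}\ge\beta(r)-\sum_{b\in Q}\big(b-m(r-1)\big)^+1\{b\le m(r)\}.\tag{18}$$
Let $\Lambda(b)$ be the $\omega$-integral of the summand. It vanishes for $b\le0$ and for $b>m(k)$, and $\Lambda(b)\le\Lambda(1)$ for $0<b<1$. For $s\in[0,k]$,
$$\Lambda(m(s))=\int_{[s,k]}\big(m(s)-m(r-1)\big)^+\omega(dr).$$
This is Lipschitz in $s$. Since $\omega([s,s+1))=\beta(k-s)$ for almost every $s$, its derivative is almost everywhere
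$$\beta(s)\,\omega([s,s+1))-\beta(s)\beta(k-s)=0.$$
So it equals a constant $\Lambda_0$. Integrating over $s$ and using (3), we find
$$k\Lambda_0=\int\Big[\int_{r-1}^rm(s)\,ds-m(r-1)\Big]\omega(dr)=\int\beta\,d\omega-m(k).$$
The set $Q$ has at most $k$ nonzero elements. Hence the right side of (18) has $\omega$-integral at least $m(k)$. ∎

The next lemma fits any target distribution into one period.

**Lemma 5.3.** *For every random variable $u\in[0,L]$, there are block lengths with sum $T$ and a coupling such that $\log\ell\le u$ and $\mathsf E(u-\log\ell)\le3\log2$.*

*Proof.* For $j\ge0$, let $N_j$ be the largest multiple of $2^j$ not exceeding $T\,\mathsf P(e^u\ge2^j)$. Then $N_0=T$, and $N_j-N_{j+1}$ is a nonnegative multiple of $2^j$. Use $(N_j-N_{j+1})/2^j$ blocks of length $2^j$. Then $\mathsf P(\ell\ge2^j)=N_j/T$, so $\ell$ is stochastically smaller than $e^u$. Finally,
$$\mathsf E\log_2\ell\ge\sum_{j\ge1,\ 2^j\le T}\Big[\mathsf P(e^u\ge2^j)-\frac{2^j}T\Big]\ge\frac{\mathsf Eu}{\log2}-3.\qquad∎$$

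### 5.3 Optimality of the Upper Bounds

*Proof of the lower bounds in Theorem 2.3.* (i) Here $x\ge1/2$. If $x<1$, the bound follows from $\Gamma_K\ge1$, so assume $x\ge1$. Let $u=0$ with probability $1/x$, and $u=xV$ otherwise. Take the blocks given by Lemma 5.3.

Put $\chi(s)=exe^{-s}+s$. Shifting $Q$ by $\log(ex)$ shows that
$$\Delta_K=\inf_Q\mathsf E\min_{b\in Q}\chi(\log\ell-b)-2-\log x.$$
Fix $Q$, and let $b_0\in Q$ minimize $\chi(-b)$. On $\{u=0\}$ we have $\ell=1$, and the cost is $\chi(-b_0)\ge xb_0^+$.

Next, $\chi(s)\ge s$ for $s\ge0$, and $\chi(s)\ge ex$ for $s<0$. Let $Q_0$ be $Q$ with $b_0$ replaced by $0$. On $\{u>0\}$,
$$\begin{aligned}\min_{b\in Q}\chi(\log\ell-b)&\ge\min\{ex,\,u-\lfloor u\rfloor_Q\}-(u-\log\ell)\\&\ge\min\{ex,\,u-\lfloor u\rfloor_{Q_0}\}-b_0^+-(u-\log\ell).\end{aligned}$$
By Lemma 5.2 applied to $Q_0/x$, the expected cost is at least
$$b_0^++(1-1/x)(x-b_0^+)-3\log2\ge x-1-3\log2.$$
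Thus $\Delta_K\ge x-\log x-\log(8e^3)$. Since $8e^3<161$, the bound follows from (17).

(ii) Let $\delta=L/(6K)$, and consider the $2K$ lengths $\lceil T^{1/3}e^{j\delta}\rceil$, $0\le j<2K$. For large $T$, each is at most $T/(2K)$, and their logarithms are at least $\delta/2$ apart. For each length, use as many blocks as fit into $T/(2K)$ slots, so that this length has weight at least $1/(4K)$. Fill the remaining slots with blocks of length one.

For any $Q$, at least $K$ of the $2K$ logarithms are at distance at least $\delta/4$ from $Q$. The function $\varphi$ is monotone on each side of zero, and $\varphi(s)\ge s^2/3$ on $[-1,1]$. Hence $\Delta_K\ge\delta^2/192=(L/K)^2/6912$.

(iii) Let $S$ be an interval of $n=\lceil T/L\rceil$ slots. There are $n-1$ blocks of length one and one block of length $T-n+1$. Minimizing over the single point $b$ gives
$$\Delta_1=\log\frac nT+\frac{T-n+1}T\log(T-n+1).\tag{19}$$
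This equals $L-\log L-1+o(1)$. ∎

## 6. Robust and Multislot Quickest Change Detection

### 6.1 The Robust Algorithm

In the robust problem of [1], each $g_i$ lies in a class $\mathcal P_i$, and the delay is the supremum of $\mathrm{ADD}$ over these classes. Densities $\bar g_i\in\mathcal P_i$ form a *least favorable law* if $\log(\bar g_i/f_i)(X)$ is stochastically larger under every $g_i\in\mathcal P_i$ than under $\bar g_i$.

**Corollary 6.1.** *Suppose that a least favorable law exists and satisfies (A1)–(A3). Define $\alpha_K(D)$ and $\alpha(D)$ using the robust delay, with the thresholds applied to the statistic designed for this law. Then $\alpha_K(D)/\alpha(D)$ tends to the value of $\Gamma_K$ for this law. Hence Theorem 2.3 also holds for the worst case over such robust problems.*

*Proof.* By (1), the statistic is increasing in each log-likelihood ratio. Coupling these independent variables, as in [1, 15], shows that every threshold rule has its largest delay at the least favorable law. So $\alpha_K(D)$ is unchanged. The robust $\alpha(D)$ is at least its value for that law. The proof of Theorem 3.4 attains this value asymptotically with threshold rules, so the limit is unchanged. The lower bounds follow by taking singleton classes. ∎

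### 6.2 The Mixture Periodic Shiryaev Algorithm

Consider the model of Section 5.1 with $S$ unknown, in a family $\mathcal S$ of at least two nonempty sets. We mark quantities computed for $S$ by that index. For positive weights $p_S$ with sum one, the mixture periodic Shiryaev (MPS) algorithm of [1] is
$$\tau_{mps}=\inf\{n\ge1:\bar R_n>\lambda\},\qquad\bar R_n=\sum_{S\in\mathcal S}p_SR_n^S.$$

**Theorem 6.2.** *In this Gaussian model, let $0<c<\min_S\Gamma_1^S$. For all large $\lambda$, there is a rule $\tau$ such that $\mathrm{ADD}^S(\tau)<\mathrm{ADD}^S(\tau_{mps})$ for every $S\in\mathcal S$, and $\mathrm{PFA}(\tau)\le\mathrm{PFA}(\tau_{mps})/c$.*

*Proof.* Fix $S$ and $\epsilon\in(0,1)$, and let $\mathsf P^S$ be the law $\mathsf P^\pi$ for $S$. Let $\tau_S(\lambda)=\inf\{n:p_SR_n^S\ge\lambda\}$, so that $\tau_{mps}\le\tau_S(\lambda)$. Let $E$ be the event that
$$R_n^{S'}>\epsilon\max(\lambda,p_SR_n^S)\quad\text{for some }n\text{ and some }S'\ne S.\tag{20}$$

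We first show that $\mathsf P^S(E)$ decays as a power of $\lambda$. By (1), $\mathsf E^SR_n^{S'}\le C^n$ for some $C>1$. So the times $n\le n_0=\lfloor\log\lambda/(2\log C)\rfloor$ contribute $O(\lambda^{-1/2})$.

The likelihood ratio of $\mathsf P^{S'}$ to $\mathsf P^S$ on $\mathcal F_n$ is $M_n=(1+R_n^{S'})/(1+R_n^S)$. For $\lambda\ge1$, the inequality in (20) forces $M_n\ge\epsilon p_S/2$. The supermartingale $\sqrt{M_n}$ has mean at most
$$\sum_{j,k}\sqrt{\pi_j\pi_k}\,\exp\Big\{-\frac{\theta^2}8\Big\lfloor\frac{(n-\max(j,k))^+}T\Big\rfloor\Big\},$$
which decays exponentially in $n$. Ville's inequality, applied from time $n_0$, bounds the contribution of the remaining times.

Outside $E$, we have $\tau_{mps}\ge\tau_S((1-\epsilon)\lambda)$. By (1) and Markov's inequality, $\mathsf P^S(\tau_S(\lambda)-\nu\ge j)\le\lambda q^j/(\rho p_S)$ for $j\ge1$. So $(\tau_S(\lambda)-\nu)^+$ has second moment $O(\log^2\lambda)$. The Cauchy–Schwarz inequality and Lemma 3.1, with $\epsilon\to0$, give
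$$\mathrm{ADD}^S(\tau_{mps})=\mathrm{ADD}^S(\tau_S(\lambda))+o(1).$$

Since $\mathrm{PFA}(\tau_{mps})\le1/\lambda$, the two rules therefore coincide with $\mathsf P^S$-probability tending to one. Outside $E$, we also have $p_SR_n^S\le\bar R_n\le(1+\epsilon)p_SR_n^S$ at $n=\tau_S(\lambda)$. By the change of measure in (2) and bounded convergence,
$$\lambda\,\mathrm{PFA}(\tau_{mps})=\sum_Sp_S\mathsf E^S\big[\lambda/\bar R_{\tau_{mps}};\,\nu\le\tau_{mps}\big]\to\sum_S\frac{F^S(p_S\mathbf 1)}{\mu^S}.$$

Now choose $\delta>0$ with $ce^\delta<\min_S\Gamma_1^S$. Set $c_S=e^\delta F^S(p_S\mathbf 1)/\Gamma_1^S$, and define
$$\tau=\inf\{n\ge1:\max_Sc_S\gamma_n^SR_n^S\ge\lambda\}.$$
By (10), $H^S(c_S\gamma^S)=H^S(p_S\mathbf 1)+\delta$. Lemma 3.1 then gives $\mathrm{ADD}^S(\tau)\le\mathrm{ADD}^S(\tau_{mps})-\delta/\mu^S+o(1)$. The union bound gives $\lambda\,\mathrm{PFA}(\tau)\le\sum_Sc_S/\mu^S+o(1)$, which completes the proof. ∎

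Take $\mathcal S$ to consist of intervals of length $\lceil T/\log T\rceil$, with $\theta^2=24\log T$ and $\rho=T^{-3}$. By Lemma 5.1 and (19), the false alarm probability of the MPS algorithm can then be divided by $(1-o(1))T/(e\log T)$ while every delay is reduced. The next lemma gives a bound for any signal strength.

**Lemma 6.3.** *In the model of Section 5.1, let $S$ be an interval. Put $r=T-|S|+1$ and $\kappa=\mathsf E(1-\xi)^+$. Then*
$$\Gamma_1\ge\frac{\kappa|S|}{\kappa|S|+r-1}\exp\Big\{\frac rT\Big(\log r-\frac{d(r-1)}2-\eta\Big)\Big\}.$$

*Proof.* Let $a$ equal $r$ in the last slot $n$ of $S$, and $1$ elsewhere. By (4), $F(\mathbf 1)\ge\kappa|S|/T$ and $F(a)\le F(\mathbf 1)+(r-1)/T$. For $0\le j<r$, we have $U_{n+j}(a)\ge rq^j$ and $U_{n+j}(\mathbf 1)\le1\vee\xi_n$. Hence $H(a)-H(\mathbf 1)$ is at least the exponent in the statement. Finally, $\Gamma_1\ge e^{H(a)-H(\mathbf 1)}F(\mathbf 1)/F(a)$ by Lemma 3.3 and (10). ∎

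The random walk defining $\xi$ has positive drift, so $\kappa>0$. Thus a loss of order $T/\log T$ occurs for every fixed $\theta>0$, when $|S|=\lceil T/\log T\rceil$ and $\rho\le1/T$.

## 7. Numerical Results

The values in this section are evaluations of the formulas above, and they refer to the low false alarm limit. The exponents in Theorem 2.3(i) are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $1/m(K-1)$ | 1 | 0.368 | 0.214 | 0.150 | 0.115 |

For $T=10^6$, formula (19) with $n=72{,}000$ shows that one threshold can cost a factor above $24{,}000$ in false alarms. By (14), $45$ well-chosen thresholds cost a factor of at most $1.1$ in every model.

The multislot experiment in [1, Section 5.2] has $T=25$, five intervals of five slots, $\rho=0.01$, and a mean shift of $0.6$ in noise of variance $0.01$. After standardization, $\theta=6$. So $\eta<0.0113$, and $\kappa\ge1-\eta$ by (15). Lemma 6.3 gives $\Gamma_1^S>2.3$ for each interval. By Theorem 6.2, at all sufficiently large thresholds, the MPS false alarm probability in that model can be divided by $2.3$ while all five delays are reduced.

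## 8. Conclusions

We determined, up to absolute constants, the worst-case false alarm cost of using $K\le\log T$ thresholds for change detection in i.p.i.d. processes. Every fixed number of thresholds can cost a power of the period, while order $\log T$ thresholds make the cost bounded. The same bounds govern the robust algorithm of [1], and its multislot algorithm can be improved by a factor of order $T/\log T$. The results assume (A1)–(A3) and take the low false alarm limit with the model fixed. They count distinct threshold values, and do not count the storage needed to assign these values to slots.
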